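# A Sharp Entropy Bound on Local Rotational Invariance in the Eigenstate Thermalization Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refinements of the Eigenstate Thermalization Hypothesis (ETH) obtained by Vallini, Foini and Pappalardi rest on local rotational invariance: Haar rotations of eigenstates that are close in energy should not affect the statistics of matrix elements. We determine how accurately this can hold for unitary rotations, when the error is measured by relative entropy. For every ensemble of eigenbases, the errors summed over all windows of $m$ consecutive levels in a spectral range are at least $\frac{m^3-m}{6}\ln(1/F)$. Here $F$ is the fidelity between averaged eigenstates at the two ends of the range. An explicit ensemble shows that the constant is optimal. Consequently, if the mean diagonal elements of a bounded observable change by order one across $\ell$ levels, the mean error per window can be small only for $m\ll\ell^{1/3}$. The proof also gives a test that applies to a single deterministic matrix. For a GUE perturbation of an arbitrary Hamiltonian we prove an upper bound with the same dependence on $m$. When the unperturbed Hamiltonian is also GUE, we compute the crossover in total variation.

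## I. Introduction

ETH treats the matrix elements of an observable in the energy eigenbasis as random variables whose averages vary smoothly with energy [1, 2]. In Deutsch's picture, the randomness comes from small perturbations of the Hamiltonian that mix neighbouring eigenstates. Foini and Kurchan turned this picture into a symmetry principle, *local rotational invariance*, and used it to formulate the full ETH [3, 4], whose structure is that of free probability [5].

Vallini, Foini and Pappalardi [6] carried the principle beyond leading order. They assume that the matrix of an observable is statistically equivalent to its conjugate by $U_{\rm loc}$, a direct sum of independent Haar unitaries on energy windows. From this they obtain the ETH functions as local free cumulants $K_n$, together with the first corrections to factorization. They also apply the principle to a single deterministic matrix. The block ensemble has since been given a systematic Weingarten calculus [7] and used for multi-trace ETH [8]. In these works the invariance is an input.

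It cannot be exact in all windows at once. Rotations on overlapping windows generate the full unitary group, and invariance under that group leaves no energy dependence. One may hope that the violation becomes negligible when the energy dependence is spread over exponentially many levels. We show that the total violation has a lower bound in which the number of levels does not appear.

The closest earlier results concern the truncation of an observable to one window. Dymarsky showed that transport restricts the window in which matrix elements can be treated as independent [9]. Wang *et al.* tested unitary symmetry of the truncated block numerically, through its leading free cumulants [10]. The scales discussed there are powers of the system size. We study the stronger property postulated in [6], invariance of the whole matrix. We know of no earlier general lower bound on its violation.

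### Motivation and main results

*The defect of a window.* Let $U$ be a random eigenbasis, with columns ordered by energy. Let $V_I$ be an independent Haar rotation of the levels in a window $I$. The *defect* $\mathcal S_I$ is the relative entropy of the law of $U$ with respect to that of $UV_I$. It vanishes exactly when the ensemble is invariant in $I$.

*Main results.*

1. We bound the total defect from below, for an arbitrary ensemble (Theorem 1).
2. We construct an ensemble that attains the bound asymptotically (Theorem 2).
3. We show that a fixed bounded matrix with an energy-dependent diagonal is atypical among its own local rotations, once the windows are large enough (Theorem 3).
4. We bound the defect from above for GUE perturbations (Theorem 4).
5. We show that two-level defects control the size of matrix elements between adjacent levels, on average and up to logarithms (Theorem 5).

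*The simplest example: two levels.* Let $\rho_k$ be the ensemble average of the projector on the $k$-th eigenstate. Then

$$\sum_{k=1}^{\ell-1}\mathcal S_{\{k,k+1\}}\ \ge\ \ln\frac1{F(\rho_1,\rho_\ell)}. \tag{1}$$

To see the mechanism, write a positive operator in the eigenbasis and let $d_k$ be the logarithm of its $k$-th Cholesky pivot. A Haar rotation of levels $k$ and $k+1$ averages $e^{d_{k+1}-d_k}$ to exactly one. The mean of $d_{k+1}-d_k$ can therefore be positive only at an equal or greater cost in entropy. These differences telescope.

*The general result.* For windows of $m$ levels, the right side of Eq. (1) is multiplied by $(m^3-m)/6$. This is the origin of the cube root.

### Structure of the paper

Section II fixes notation and introduces the pivots. Sections III and IV give the lower bound and the optimal ensemble. Section V treats a single matrix, and Sec. VI treats Gaussian perturbations. Section VII relates the defect to the subleading corrections, and Sec. VIII concludes. The longer proofs are in Apps. A–D.

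## II. Random rotations and their defect

Let $U=(u_1,\dots,u_D)$ be a random unitary with an arbitrary law. An overline denotes the ensemble average, and $A^U=U^\dagger AU$.

Fix a *range* of $\ell$ consecutive levels, labelled $1,\dots,\ell$ by increasing energy. The remaining levels receive the labels $\ell+1,\dots,D$ in any order. A *window* $I$ is a set of consecutive labels in the range. The unitary $V_I$ is Haar distributed on $I$, acts as the identity elsewhere, and is independent of all other variables. Its average is written $\mathbb E_V$.

With KL the relative entropy between laws, we define

$$\mathcal S_I={\rm KL}(U\,\|\,UV_I),\qquad \mathcal S_I(X)={\rm KL}(X\,\|\,V_I^\dagger XV_I),$$

where $X$ is any random Hermitian matrix. These are classical analogues of the relative entropy of asymmetry [11]. Data processing gives $\mathcal S_I(A^U)\le\mathcal S_I$.

For $2\le m\le\ell$, the range contains $N=\ell-m+1$ windows $I_s=\{s,\dots,s+m-1\}$. Put

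$$C_m=\frac{m^3-m}{6},\qquad w_r=\frac{r(m-r)}{C_m}\quad(1\le r\le m-1).$$

The weights $w_r$ sum to one. For a sequence $x_1,\dots,x_\ell$, define the averages at the two ends,

$$[x]_-=\sum_r w_r\,x_r,\qquad [x]_+=\sum_r w_r\,x_{\ell+1-r}.$$

Applied to the sequence $\overline{|u_k\rangle\langle u_k|}$, they give two microcanonical states $\rho_-$ and $\rho_+$.

In a window, exactly $r(m-r)$ pairs straddle the $r$-th gap. Summing over windows therefore gives

$$\sum_{s=1}^N\ \sum_{\substack{i,j\in I_s\\ i<j}}(x_j-x_i)=C_m\big([x]_+-[x]_-\big). \tag{2}$$

### Key concepts

*Two variational formulas.* For probability measures $P,Q$ and a bounded function $f$, the Gibbs variational principle [12] states that

$${\rm KL}(P\|Q)\ge \mathbb E_Pf-\ln\mathbb E_Q\,e^f. \tag{3}$$

For the fidelity $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$, Alberti's theorem [13] states that

$$F(\rho,\rho')=\inf_{G>0}\,{\rm Tr}(\rho G)\,{\rm Tr}(\rho'G^{-1}). \tag{4}$$

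*Pivots.* For a positive definite matrix $g$, let $\tau_k$ be the determinant of its leading $k\times k$ block, with $\tau_0=1$. Define

$$d_k(g)=\ln\frac{\tau_k}{\tau_{k-1}},\qquad T_I(g)=\sum_{\substack{i,j\in I\\ i<j}}\big(d_j(g)-d_i(g)\big).$$

**Lemma 1.** *For every $g>0$ and every window $I$:*

*(i) $-\ln (g^{-1})_{kk}\le d_k(g)\le\ln g_{kk}$.*

*(ii) Conjugation by a unitary supported on $I$ preserves every $d_k$ with $k\notin I$, and preserves $\sum_{k\in I}d_k$.*

*(iii) $\mathbb E_V\exp T_I(V_I^\dagger gV_I)=1$.*

The proof is in App. A. Part (iii) is a form of Harish-Chandra's classical formula for the Jacobian of a linear map acting on flags [14]. Entropy inequalities built on this Jacobian go back to work of Furstenberg and Ledrappier on Lyapunov exponents [15]. The new step here is to apply it in overlapping windows and use Eq. (2).

## III. The lower bound for arbitrary ensembles

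**Theorem 1.** *For every ensemble of eigenbases and all $2\le m\le\ell\le D$,*

$$\sum_{s=1}^N\mathcal S_{I_s}\ \ge\ C_m\ln\frac1{F(\rho_-,\rho_+)}. \tag{5}$$

*For every random Hermitian matrix $X$ with $\|X\|\le1$,*

$$\sum_{s=1}^N\mathcal S_{I_s}(X)\ \ge\ \frac{C_m\varepsilon^2}{4},\qquad \varepsilon=\big[\overline{X_{kk}}\big]_+-\big[\overline{X_{kk}}\big]_-. \tag{6}$$

*Proof.* Fix $G>0$ and put $g=U^\dagger GU$. By Lemma 1, $T_I(g)$ is bounded, and $e^{T_I}$ has mean one in the rotated ensemble. Equation (3) gives $\mathcal S_I\ge\overline{T_I(g)}$. Equation (2) then gives

$$\sum_s\mathcal S_{I_s}\ge C_m\big([\,\overline d\,]_+-[\,\overline d\,]_-\big). \tag{7}$$

By Lemma 1(i) and concavity of the logarithm,

$$[\,\overline d\,]_-\le\ln{\rm Tr}(\rho_-G),\qquad [\,\overline d\,]_+\ge-\ln{\rm Tr}(\rho_+G^{-1}).$$

Optimizing over $G$ with Eq. (4) proves Eq. (5).

For Eq. (6), take $g=e^{\theta X}$ with $\theta$ real. The same argument gives Eq. (7) with $\mathcal S_{I_s}(X)$ on the left. Hoeffding's lemma states that $\ln\mathbb E e^{\theta\xi}\le\theta\,\mathbb E\xi+\theta^2/2$ whenever $|\xi|\le1$. Apply it with $\pm\theta$ to the spectral measure of $X$ in the $k$-th basis vector. Lemma 1(i) then yields

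$$\big|d_k(e^{\theta X})-\theta X_{kk}\big|\le\theta^2/2. \tag{8}$$

The right side of Eq. (7) is thus at least $C_m(\theta\varepsilon-\theta^2)$. Choose $\theta=\varepsilon/2$. ∎

### A. Energy-dependent ETH functions

For $X=A^U$, the number $\varepsilon$ is the change of $K_1(E_k)=\overline{A^U_{kk}}$ across the range. The mean defect per window is at least

$$\frac{(m^3-m)\,\varepsilon^2}{24\,\ell}.$$

It can be small only if $m\ll(\ell/\varepsilon^2)^{1/3}$. In a many-body system $\ell$ is exponential in the size. Unless $\varepsilon$ is exponentially small, the admissible windows then cover an exponentially small fraction of the range.

A constant $K_1$ does not remove the obstruction. Let $\Pi_2,\dots,\Pi_n$ project on sets of levels outside the range, and put $B=X\Pi_2X\cdots\Pi_nX$. These projectors commute with every $V_{I_s}$, so $B$ is conjugated whenever $X$ is. By data processing, Eq. (6) holds with $\varepsilon$ computed from $(B+B^\dagger)/2$ or $(B-B^\dagger)/2i$.

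The diagonal elements of $B$ are sums of the cyclic products of full ETH. For $n=2$, with $\Pi_2$ projecting on a set $J$,

$$\overline{B_{kk}}=\sum_{j\in J}K_2(E_k,E_j).$$

The bound therefore also applies to Floquet systems in which this sum depends on $E_k$.

### B. Bounded perturbations

**Corollary.** *Let $H$ be any random Hamiltonian with $\|H-H_0\|\le\gamma$, where $H_0$ is fixed and $\gamma>0$. Suppose that, in the spectrum of $H_0$, the first $m-1$ levels of the range lie at least $16\gamma$ below the last $m-1$. Then $\sum_s\mathcal S_{I_s}\ge C_m\ln4$.*

*Proof.* Let $E_k^0$ be the eigenvalue of $H_0$ with the same rank as level $k$. Weyl's inequality gives $\|(H_0-E_k^0)u_k\|\le2\gamma$. Cut the spectrum of $H_0$ midway between the two groups of levels. By Chebyshev's inequality, each of $\rho_\pm$ has weight at most $1/16$ on the opposite side of the cut. Take $G=1$ below the cut and $G=16$ above it. Equation (4) gives $F\le 2\cdot\frac18$. ∎

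### C. Two comparisons

The bound is a property of unitary rotations and fails for permutations. Let $X$ be diagonal with independent entries $\pm1$, whose means rise linearly from $-1/2$ to $1/2$. The defect with respect to permutations of a window is at most the relative entropy to any permutation-invariant law. Equalizing the means inside the window shows that it is $O(m^3/\ell^2)$. The total is $O(m^3/\ell)$, which vanishes as the range grows.

Relative entropy also cannot be replaced by total variation. Consider Haar blocks of $W$ levels, placed with a uniformly random offset. Every window is invariant up to $(m-1)/W$ in total variation, because it rarely meets a block boundary. In each realization, however, the windows on the boundaries are highly atypical. Section V shows that such windows must exist.

## IV. An optimal ensemble

Take a Haar unitary $Z$ and a fixed $G>0$. Let $U$ be the Gram–Schmidt orthonormalization of the columns of $G^{-1/2}Z$. For $G=e^{\theta H_0}$, this is a random basis evolved in imaginary time and then orthonormalized. Its law is a flag version of the matrix angular central Gaussian distribution [16].

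Write ${\rm tr}={\rm Tr}/D$, and put

$$\kappa={\rm tr}\,G\ {\rm tr}\,G^{-1},\qquad q=\|G\|\,\|G^{-1}\|.$$

**Theorem 2.** *In this ensemble, with $\ell=D$, every window satisfies $\mathcal S_I=\overline{T_I(U^\dagger GU)}$. Moreover,*

$$\ln\kappa-2q\sqrt{\frac{2m}{D}}\ \le\ \ln\frac1{F(\rho_-,\rho_+)}\ \le\ \frac1{C_m}\sum_s\mathcal S_{I_s}\ \le\ \ln\kappa. \tag{9}$$

The proof is in App. B.

For example, let $A$ be a Pauli operator and $G=e^{\theta A}$, with $\theta>0$ fixed. If $m/D\to0$, then $F\to\cosh^{-2}\theta$, and the ratio of the two sides of Eq. (5) tends to one. The constant $C_m$ is thus optimal for every $m$ and every fidelity in $(0,1)$.

Appendix B also gives $\varepsilon\to2\tanh\theta$ for $X=A^U$. The left side of Eq. (6) is at most $2C_m\ln\cosh\theta$, while the right side is asymptotic to $C_m\tanh^2\theta$. Letting $\theta\to0$ shows that the constant $1/4$ is optimal too.

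## V. A single matrix

To pass from ensemble averages to empirical ones, Ref. [6] regards a fixed matrix as typical of its rotated ensemble. Lemma 1(iii) tests this directly, since it supplies a nonnegative statistic of mean one, an e-value in the sense of [17]. The tests below depend only on the range, on $m$ and on $\varepsilon$. They are not fitted to the matrix.

Fix $\varepsilon>0$. For a Hermitian $X$, put $t_I(X)=T_I(e^{\varepsilon X/2})$.

To test $U_{\rm loc}$ itself, let $m$ be even, and suppose the range consists of consecutive cells $J_1,\dots,J_p$ of $m/2$ levels each. The windows $J_s\cup J_{s+1}$ form two staggered families, one with $s$ odd and one with $s$ even. With $d_k=d_k(e^{\varepsilon X/2})$, put

$$t'_s(X)=\sum_{i\in J_s}\sum_{j\in J_{s+1}}(d_j-d_i),\qquad t^{\rm odd}=\sum_{s\ \rm odd}t'_s,\qquad t^{\rm even}=\sum_{s\ \rm even}t'_s.$$

For $\nu\in\{{\rm odd},{\rm even}\}$, let $U^\nu_{\rm loc}$ have independent Haar blocks on the windows of family $\nu$. On the remaining levels it may be any independent unitary.

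**Theorem 3.** *For every fixed Hermitian $X$, every window $I$, both families $\nu$, and all $\eta>0$,*

$$\Pr\big[t_I(V_I^\dagger XV_I)\ge\eta\big]\le e^{-\eta},\qquad \Pr\big[t^\nu(U_{\rm loc}^{\nu\dagger}XU^\nu_{\rm loc})\ge\eta\big]\le e^{-\eta}. \tag{10}$$

*If $\|X\|\le1$, the unrotated matrix satisfies the following.*

*(a) If $[X_{kk}]_+-[X_{kk}]_-\ge\varepsilon$, then $t_{I_s}(X)\ge C_m\varepsilon^2/4N$ for some $s$.*

*(b) If the mean of $X_{kk}$ over $J_p$ exceeds its mean over $J_1$ by at least $\varepsilon$, then $t^\nu(X)\ge m^2\varepsilon^2/32$ for one of the two families.*

*Proof.* The first bound in Eq. (10) follows from Lemma 1(iii) and Markov's inequality.

For the second, let $I=J_s\cup J_{s+1}$, so that $t_I=t'_s+t_{J_s}+t_{J_{s+1}}$. The unitary $V_I$ has the same law as $V_IV_{J_s}V_{J_{s+1}}$. By Lemma 1, the last two factors preserve $t'_s$ and average $\exp(t_{J_s}+t_{J_{s+1}})$ to one. Hence $e^{t'_s}$ has mean one under $V_I$, for every $X$. Rotating one window of a family leaves the pivots in its other windows unchanged. We may thus condition on the unitary acting on the remaining levels and average the windows one at a time. This shows that $e^{t^\nu}$ has mean one, and Markov's inequality applies again.

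For (a), Eqs. (2) and (8) give $\sum_st_{I_s}(X)\ge C_m\varepsilon^2/4$.

For (b), the sum $t^{\rm odd}+t^{\rm even}$ telescopes. It equals $(m/2)^2$ times the difference between the means of $d_k$ over $J_p$ and $J_1$. By Eq. (8), this is at least $m^2\varepsilon^2/16$. ∎

Part (a) exhibits a window whose statistic is too large to occur by chance among $N$ windows, once $m^3\varepsilon^2\gg N\ln N$.

Part (b) does not involve the dimension. Suppose a random $X$ satisfies its hypotheses with probability at least $1-\alpha$. Let ${\rm TV}^\nu$ be the total variation distance between the laws of $X$ and $U_{\rm loc}^{\nu\dagger}XU_{\rm loc}^\nu$. Then

$${\rm TV}^{\rm odd}+{\rm TV}^{\rm even}\ \ge\ 1-\alpha-2e^{-m^2\varepsilon^2/32}. \tag{11}$$

For small $\alpha$, invariance in law under $U_{\rm loc}$ therefore fails for one of the two placements of the blocks as soon as $m\gg1/\varepsilon$.

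The hypotheses require no assumption of chaos. Let $H=\sum_{x=1}^Lh_x$ with $\|h_x\|\le1$. The diagonal elements of the $h_x$ add up to the energies. Hence some local term satisfies the hypothesis of (a) with $\varepsilon=([E]_+-[E]_-)/L$, and likewise for (b) with cell averages.

## VI. Gaussian perturbations

We now ask how much invariance a perturbation produces. Consider the mean-field version of Deutsch's ensemble,

$$H=H_0+Y,$$

where $Y$ is a GUE matrix of variance $v$, with density proportional to $e^{-{\rm Tr}Y^2/2v}$. Eigenvectors are given uniform random phases. Throughout this section, all laws are conditioned on the spectrum $\{E_k\}$ of $H$. Define

$$\delta=\frac1m\max_s\,(E_{s+m-1}-E_s),\qquad \Omega={\rm Tr}\big[(\rho_+-\rho_-)H_0\big].$$

The quantity $\Omega$ is at most the spectral width of $H_0$.

**Theorem 4.** *(a) For every fixed $H_0$ and every $v>0$,*

$$\sum_s\mathcal S_{I_s}\le C_m\,\frac{\delta\,\Omega}{v}. \tag{12}$$

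*(b) Let $H_0$ be an independent GUE matrix of variance $v_0$. For a window $I$ of $m$ levels with mean energy $E_I$, put*

$$c=\frac{v_0}{v_0+v},\qquad \sigma^2=\frac cv\sum_{k\in I}(E_k-E_I)^2.$$

*The total variation distance between the laws of $(H_0,U)$ and $(H_0,UV_I)$ is*

$${\rm erf}\Big(\frac{\sigma}{2\sqrt2}\Big)+o(1) \tag{13}$$

*as $m\to\infty$, uniformly in all other parameters.*

The proof is in App. C.

Put $W=2\pi v/\delta^2$, the golden-rule number of levels mixed by the perturbation at spacing $\delta$. By Eq. (12), the mean defect per window is at most

$$\frac\pi3\,\frac{\Omega}{N\delta}\,\frac{m^3}{W}.$$

Suppose that $\Omega=O(N\delta)$ and $m\ll W^{1/3}$. Pinsker's inequality then shows that most windows, taken one at a time, are nearly invariant in total variation. This holds jointly for all observables.

For evenly spaced levels and large $m$, one has $\sigma^2\simeq\pi c\,m^3/6W$. When $v\lesssim v_0$, Eq. (13) therefore describes the loss of invariance at $m\sim W^{1/3}$. In this model, a perturbation that mixes $W$ levels makes only about $W^{1/3}$ of them jointly rotation invariant.

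Earlier rigorous work on such perturbations establishes Gaussian limits for eigenvector components, under conditions on $H_0$ [18, 19]. Equation (12) concerns the joint law of all eigenvectors and holds for any $H_0$.

## VII. The defect and the subleading corrections

The simplest subleading term in Ref. [6] is $K_2(E,E)$, the mean of $|A^U_{ij}|^2$ for nearby levels $i\ne j$. For a bounded observable, invariance on fixed blocks of $m$ levels only guarantees that this is $O(1/m)$. Overlapping windows give much more, even with two levels each.

**Theorem 5.** *Let $X$ be a random Hermitian matrix with $\|X\|\le1$, and let $n_0=\lceil\frac12\log_2(2\ell)\rceil$. Then*

$$\sum_{k=1}^{\ell-1}\overline{2|X_{k,k+1}|^2+\tfrac12(X_{kk}-X_{k+1,k+1})^2}\ \le\ 180\,n_0^2\Big(1+\sum_{k=1}^{\ell-1}\mathcal S_{\{k,k+1\}}(X)\Big). \tag{14}$$

The proof is in App. D.

An order-one energy dependence forces a total two-level defect of at least order one, by Theorem 1. If the defect is of this minimal order, Eq. (14) bounds the average of $|X_{k,k+1}|^2$ over the range by $O(\ln^2\ell/\ell)$. This is the ETH scaling up to logarithms, obtained without any smoothness assumption.

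## VIII. Conclusions and perspectives

Energy dependence has an entropy cost under local rotations. Equation (5) bounds that cost with the optimal constant, and spreading the dependence over more levels does not lower the bound. The ensemble of Sec. IV asymptotically minimizes the total defect at given end fidelity, simultaneously for all $m=o(D)$. This makes it a natural candidate in the search for an ETH ensemble proposed in Ref. [6].

These results limit the invariance principle as a statement about laws and about typicality. They do not contradict the fixed-order formulas of Ref. [6], which can hold under weaker hypotheses. They also do not contradict the numerical evidence for truncated blocks in Ref. [10].

Two questions remain open here. We have treated Haar rotations on sharp windows, and we do not know the corresponding bound for the smooth banded rotations of Ref. [6]. We also do not know whether the logarithms in Eq. (14) are necessary.

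## Appendix A: Properties of the pivots

*Part (i).* Completing the square gives

$$e^{d_k}=\min\{x^\dagger gx:\ x_k=1,\ x_j=0\text{ for }j>k\}.$$

Choosing the $k$-th basis vector gives the upper bound. Dropping the constraints $x_j=0$ gives the minimum $1/(g^{-1})_{kk}$, which is the lower bound.

*Part (ii).* Let $I=\{s,\dots,s+m-1\}$. A unitary supported on $I$ preserves $\tau_k$ for $k\le s-1$ and for $k\ge s+m-1$. Both claims follow.

*Part (iii).* Let the subscript $<$ denote the labels below $I$. The pivots in $I$ are those of the Schur complement

$$M=g_{II}-g_{I<}\,(g_{<<})^{-1}g_{<I}, \tag{A1}$$

which transforms as $M\mapsto V^\dagger MV$. It therefore suffices to treat an $m\times m$ matrix $M>0$ with $I=\{1,\dots,m\}$.

We use induction on $m$, the case $m=1$ being trivial. We have

$$T_I=(\ln\det M-m\,d_1)+T_{\{2,\dots,m\}}.$$

Replace $V$ by $VV_{\{2,\dots,m\}}$, which has the same law. The second factor preserves the bracket. By induction, it averages $\exp T_{\{2,\dots,m\}}$ to one. Hence

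$$\mathbb E_V\,e^{T_I}=\det M\ \,\mathbb E\,(u^\dagger Mu)^{-m},$$

with $u$ uniform on the unit sphere of $\mathbb C^m$. In polar coordinates,

$$\frac{\pi^m}{\det M}=\int_{\mathbb C^m}e^{-z^\dagger Mz}\,dz=\pi^m\,\mathbb E\,(u^\dagger Mu)^{-m}.$$

This proves (iii). ∎

## Appendix B: The Gram–Schmidt ensemble

*The density.* Put $g=U^\dagger GU$. A standard complex Gaussian matrix is a Haar unitary times an upper triangular matrix with positive diagonal. Thus $U$ has the law of the unitary factor in the QR decomposition $\Psi=UR$, where $\Psi$ has density proportional to $e^{-{\rm Tr}\,\Psi^\dagger G\Psi}$.

The Jacobian of the complex QR decomposition is proportional to $\prod_kR_{kk}^{2(D-k)+1}$. Integrate over the $k$-th column of $R$, completing the square in its first $k-1$ entries. This gives a constant times $\tau_{k-1}^{-1}e^{-(D-k+1)d_k}$, evaluated at $g$. The density of $U$ with respect to Haar measure is therefore proportional to

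$$\exp\Big[-\sum_k(2D-2k+1)\,d_k\Big]=(\det G)^{-D}\exp T_{\{1,\dots,D\}}(g).$$

By Lemma 1(iii), the normalized density is $\exp T_{\{1,\dots,D\}}(g)$.

*The defect.* The difference $T_{\{1,\dots,D\}}-T_I$ depends on the pivots in $I$ only through their sum. By Lemma 1(ii), it is invariant under $V_I$. By Lemma 1(iii), $UV_I$ then has density $\exp(T_{\{1,\dots,D\}}-T_I)$. The likelihood ratio is $e^{T_I}$, so $\mathcal S_I=\overline{T_I}$. In particular, Eq. (7) is an equality.

*The last inequality in Eq. (9).* Now write $G^{-1/2}Z=UR$ with $Z$ Haar. Then

$$g=(RR^\dagger)^{-1},\qquad Z^\dagger G^{-1}Z=R^\dagger R.$$

Since $R$ is upper triangular, $d_k(g)=-2\ln R_{kk}=-d_k(Z^\dagger G^{-1}Z)$. Apply Lemma 1(i) to $Z^\dagger G^{-1}Z$, and then Jensen's inequality. The result is

$$-\ln{\rm tr}\,G^{-1}\le\overline{d_k(g)}\le\ln{\rm tr}\,G.$$

Equality in Eq. (7) now gives $\sum_s\mathcal S_{I_s}\le C_m\ln\kappa$.

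*The first inequality in Eq. (9).* Let $P$ be the leading $m\times m$ block of $Z^\dagger G^{-1}Z$, and put $b={\rm tr}\,G^{-1}$. The second Haar moments give

$$\overline{\|P-b\|_{\rm HS}^2}=\frac{m(mD-1)}{D(D^2-1)}\,{\rm Tr}(G^{-1}-b)^2\le\frac{m^2}{D}\|G^{-1}\|^2.$$

By triangularity, the leading $m\times m$ block of $g$ has the same eigenvalues as $P^{-1}$. Also,

$$\|P^{-1}-b^{-1}\|_{\rm HS}\le\frac{\|G\|}{b}\|P-b\|_{\rm HS},\qquad \sum_rw_r^2\le\max_rw_r\le\frac2m.$$

The Cauchy–Schwarz inequality therefore gives

$$\big|{\rm tr}\,G^{-1}\ {\rm Tr}(\rho_-G)-1\big|\le q\sqrt{2m/D}. \tag{B1}$$

Similarly, the trailing $m\times m$ block of $g^{-1}=RR^\dagger$ has the same eigenvalues as the inverse of the trailing block of $Z^\dagger GZ$. The same estimates give

$$\big|{\rm tr}\,G\ {\rm Tr}(\rho_+G^{-1})-1\big|\le q\sqrt{2m/D}. \tag{B2}$$

By Eq. (4), $F\le\kappa^{-1}(1+q\sqrt{2m/D})^2$. This proves the first inequality in Eq. (9). The middle one is Theorem 1. ∎

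For a Pauli operator, $G^{\pm1}=\cosh\theta\pm A\sinh\theta$. Equations (B1) and (B2) then give ${\rm Tr}(\rho_\pm A)\to\pm\tanh\theta$, as used in Sec. IV.

## Appendix C: Gaussian perturbations

*Part (a).* Put $h=U^\dagger H_0U$. Given the spectrum, $U$ has density

$$p(U)\propto\exp\Big(\frac1v\sum_kE_k\,h_{kk}\Big)$$

with respect to Haar measure. The density of $UV_I$ is $\mathbb E_V\,p(UV_I)$. By Jensen's inequality, this is at least $\exp\mathbb E_V\ln p(UV_I)$.

Averaging over $V_I$ replaces each $h_{kk}$, $k\in I$, by its mean over $I$. With $\varphi_k=\overline{h_{kk}}$, we obtain

$$\mathcal S_I\le\frac1{mv}\sum_{\substack{i,j\in I\\ i<j}}(E_j-E_i)(\varphi_j-\varphi_i). \tag{C1}$$

The sequence $\varphi_k$ is nondecreasing in the range. To see this, let $U'$ be $U$ with columns $i<j$ exchanged. Then

$$\varphi_j-\varphi_i=\frac12\int(h_{jj}-h_{ii})\big(p(U)-p(U')\big)\,dU.$$

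The integrand is nonnegative, because $p(U)/p(U')=\exp[(E_j-E_i)(h_{jj}-h_{ii})/v]$.

We may therefore bound $E_j-E_i$ by $m\delta$ in Eq. (C1). Summing with Eq. (2), and using $[\varphi]_+-[\varphi]_-=\Omega$, gives Eq. (12).

*Part (b).* Gaussian regression gives $H_0=cH+Y'$, where $Y'$ is GUE of variance $cv$ and independent of $H$. Let $\Lambda$ be the diagonal matrix of energies. Given $\Lambda$, the matrix $h$ equals $c\Lambda$ plus a GUE matrix of variance $cv$. The basis $U$ is Haar and independent of $h$. Likewise $UV_I$ is Haar and independent of $V_I^\dagger hV_I$. The required distance is thus the one between the laws of $h$ and $V_I^\dagger hV_I$.

Write $\Lambda=\Lambda'+\Lambda^\circ$, where $\Lambda^\circ$ has entries $E_k-E_I$ on $I$ and zero elsewhere. Let $Q$ be the GUE law of variance $cv$ centred at $c\Lambda'$. It is an isotropic Gaussian in the Hilbert–Schmidt norm, and it is invariant under $V_I$.

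The law of $h$ is $Q$ shifted by $c\Lambda^\circ$, which is a shift of $\sigma$ standard deviations. Its total variation distance from $Q$ is ${\rm erf}(\sigma/2\sqrt2)$.

The law of $V_I^\dagger hV_I$ is a mixture of shifts by $cV_I^\dagger\Lambda^\circ V_I$. We compare it with $Q$ by the standard second-moment method. Put

$$\zeta=\frac{{\rm Tr}(\Lambda^\circ V_I^\dagger\Lambda^\circ V_I)}{{\rm Tr}(\Lambda^\circ)^2}.$$

Then $|\zeta|\le1$ and $\mathbb E_V\zeta=0$. Schur orthogonality in the adjoint representation gives $\mathbb E_V\zeta^2=1/(m^2-1)$. The $\chi^2$ divergence of the mixture from $Q$ is

$$\mathbb E_V\,e^{\sigma^2\zeta}-1\le\frac{e^{\sigma^2}}{m^2-1}.$$

For $\sigma^2\le\ln m$ this tends to zero uniformly. Equation (13) then follows from the triangle inequality.

For $\sigma^2>\ln m$, consider the component along $\Lambda^\circ$, in units of the standard deviation. It is distributed as $\sigma+\xi$ for $h$, and as $\sigma\zeta+\xi$ after rotation, where $\xi$ is an independent standard Gaussian. Apply Chebyshev's inequality at the threshold $\sigma/2$. The distance is at least $1-8/\sigma^2-4/(m^2-1)$. Both the distance and the error function thus tend to one uniformly. ∎

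## Appendix D: Two-level windows

*A bound on Schur complements.* For real $|x|\le1/2$, put $g=1+xX$. Let $M_k(x)$ be the matrix (A1) for the window $I=\{k,k+1\}$. Its inverse is a principal block of the inverse of a principal block of $g$. Its eigenvalues $\lambda_1\ge\lambda_2$ therefore lie in $[1/2,3/2]$. Put $y_k=\frac12\ln(\lambda_1/\lambda_2)$, which is invariant under $V_I$.

After a Haar rotation, the first diagonal entry of $M_k$ is uniform on $[\lambda_2,\lambda_1]$. Hence

$$\mathbb E_V\,e^{T_I/2}=\frac{\sqrt{\lambda_1\lambda_2}}{\lambda_1-\lambda_2}\ln\frac{\lambda_1}{\lambda_2}=\frac{y_k}{\sinh y_k},$$

with the value one when $\lambda_1=\lambda_2$. Equation (3) gives

$$\mathcal S_I(X)\ge\overline{\tfrac12(d_{k+1}-d_k)+\ln(\sinh y_k/y_k)}. \tag{D1}$$

Let $M_k^\circ$ be the traceless part of $M_k$, so that $\|M_k^\circ\|_{\rm HS}^2=(\lambda_1-\lambda_2)^2/2$. Since $(\lambda_1-\lambda_2)/3\le y_k\le1$,

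$$\ln\frac{\sinh y_k}{y_k}\ge\frac{y_k^2}{7}\ge\frac{\|M_k^\circ\|^2_{\rm HS}}{32}.$$

Sum Eq. (D1) over $k$ and use $d_\ell-d_1\ge-\ln3$. With $\mathcal S=\sum_k\mathcal S_{\{k,k+1\}}(X)$, we obtain

$$\sum_k\overline{\|M_k^\circ(x)\|_{\rm HS}^2}\le32\,(1+\mathcal S)\qquad(|x|\le1/2). \tag{D2}$$

*Extracting the linear term.* Regard $\Phi(x)=(M_k^\circ(x))_k$ as a vector in the real Hilbert space whose squared norm is the left side of Eq. (D2). We have

$$M_k(x)=1+xX_{II}-x^2X_{I<}(1+xX_{<<})^{-1}X_{<I}.$$

Every Taylor coefficient has operator norm at most one. Thus $\Phi(x)=\sum_{n\ge1}x^n\Phi_n$ with $\|\Phi_n\|\le\sqrt{2\ell}$. The left side of Eq. (14) is $\|\Phi_1\|^2$.

Truncating the series at degree $n_0$ changes it by at most $2^{-n_0}\sqrt{2\ell}\le1$ on $[-1/2,1/2]$. Bernstein's inequality states that a real polynomial $f$ of degree at most $n_0$ satisfies $|f'(0)|\le2n_0\max_{|x|\le1/2}|f(x)|$. Apply it to the component of the truncated series along $\Phi_1$. This gives

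$$\|\Phi_1\|\le2n_0\Big(1+\sqrt{32(1+\mathcal S)}\Big).$$

Since $4(1+\sqrt{32})^2<180$, Eq. (14) follows. ∎
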